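# Hidden sources in the quoter model: when written text separates influence from confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quoter model of Bagrow and Mitchell is a benchmark for whether a measure of information flow can tell true interactions from spurious ones. We determine what any measure can achieve on it, given unlimited text, when part of the network is hidden. We consider finite networks whose members post in synchronous rounds, share known vocabulary and length distributions (the latter with finite moments), never quote themselves, and sometimes write new text. For one-word posts over a finite vocabulary we construct two four-node networks. In one, the two visible individuals quote each other. In the other, nobody quotes either of them. The laws of the infinite visible texts are mutually absolutely continuous, and their total variation distance after round $n$ tends to zero. For such posts, a function of the quote probabilities among visible individuals can be consistently estimated if and only if it depends only on the net flows $q_{ij}-q_{ji}$. This is the only obstruction. If posts can contain two or more words, or the vocabulary is infinite, then every $q_{ij}$ can be consistently estimated from the texts of $i$ and $j$ alone, whatever the hidden network.

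> **Two people may write alike because they read each other, or because both read someone who is missing from the data. We ask whether enough of their writing can settle the matter when text spreads by quotation. With one-word posts and a finite vocabulary it cannot: hidden sources can imitate a conversation so well that infinite text does not expose them. With longer posts it can, because a quote sometimes runs across the seam between two posts and picks up a word pair that its source created by chance. An unlimited supply of rare words serves the same purpose.**

In the quoter model [1], individuals in a social network write by drawing new words or by copying short passages from their neighbors. The interactions are planted, so a measure of information flow can be checked against them. Bagrow and Mitchell did this for the cross-entropy on a fork, where two individuals quote a common source. Over most of the parameter range, their simulations separate the true links from the spurious one.

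That comparison uses the text of the common source, which a real dataset will often lack. Conditional measures, such as causation entropy [2], need it too. A poor result on such data could be the fault of the measure, or the answer might be absent from the text.

Our goal is to find out exactly when the answer is absent. We construct networks that defeat every measure, and we give consistent estimators for everything that these constructions do not rule out. The estimators need no bound on the size of the hidden network and no assumption on its topology.

Section I reviews earlier work, and Sec. II gives the model and results. Section III compares the model with a Gaussian process, which Sec. IV uses to build indistinguishable networks. Section V constructs the estimators, and Sec. VI discusses limitations.

## I. BACKGROUND

### A. Information flow in the quoter model

Later studies have used the model to examine network structure [3], to compare normalized measures of flow [4], and to drive rewiring [5]. These rest on simulation, and we know of no earlier identification theorem for the model with hidden nodes. South *et al.* [4] ask that a measure of flow be antisymmetric. We find a setting in which the antisymmetric part is all that can be learned.

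With one-word posts, the model is a system of interacting urns, related to elephant random walks with shared memory [6]. Even for a single, fully observed walk, the memory parameter is estimated only at rate $(\ln T)^{-1/2}$ in the diffusive regime [7].

### B. Influence and hidden causes

The distinction between true and apparent contagion goes back at least to Feller [8]. Shalizi and Thomas [9] showed that latent homophily generically confounds social influence. Hawkes [10] gave a self-exciting process with the second-order statistics of an externally driven one (see also Ref. [11]). In our problem the hidden causes must themselves be quoters, and the observer may use statistics of every order.

Glover and Willems [12] characterized linear systems with the same output spectrum, and Hayden *et al.* [13] applied this to networks. Our Eq. (9) is a version of their conditions. The main work in our lower bound is to pass from matching covariances to the laws of infinite symbolic texts.

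On the positive side, Geiger *et al.* [14] identify autoregressions with non-Gaussian noise, under a genericity condition and with no more hidden components than observed ones. Our net-flow estimator is related to the imaginary cross-spectrum [15]. Mossel and Sridhar [16] detect excitation in non-stationary Hawkes processes from the order of nearby pairs and triples of events. Section V D adapts their statistics to rare words.

## II. THE QUOTER MODEL WITH HIDDEN NODES

A network has $N<\infty$ nodes and quote probabilities $Q=(q_{ij})$ with
$$q_{ij}\ge0,\qquad q_{ii}=0,\qquad \nu_i:=1-\sum_jq_{ij}>0 .$$
All nodes share a vocabulary distribution $W$, supported on $z$ words with $2\le z\le\infty$. They also share the distribution of the post length $L$, which has mean $\lambda$ and all moments finite. Either $L\equiv1$ or $\mathbb P(L\ge2)>0$. This includes the constant and Poisson lengths of Ref. [1].

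In each round $t=1,2,\dots$, every node $i$ independently draws a length and writes a post. With probability $q_{ij}$, the post is a uniformly placed passage from the concatenated text that $j$ wrote in earlier rounds. With probability $\nu_i$, or if that text is too short, its words are independent draws from $W$.

The nodes split into a visible set $V$ and a hidden set $H$. The observer knows $W$ and the length distribution, and sees the posts of $V$ with their rounds. Write $G=Q_{VV}$. A function $\Phi(G)$ is **recoverable** if a single sequence of statistics, the $T$th using the first $T$ rounds, converges in probability to $\Phi(G)$ for every network with visible set $V$.

### A. Main results

**Theorem 1.** *Let $L\equiv1$ and $z<\infty$. Consider either of the following pairs of networks.*

*(a) Nodes 1, 2 are visible and nodes 3, 4 are hidden. The nonzero quote probabilities are*
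$$q_{12}=q_{21}=\tfrac18,\qquad q_{13}=q_{24}=\tfrac38$$
*in the first network, and in the second*
$$q'_{13}=q'_{14}=q'_{23}=q'_{24}=\tfrac14,\qquad q'_{34}=q'_{43}=\tfrac18 .$$

*(b) $G$ is any symmetric quote matrix with row sums at most $1/5$. With the visible nodes listed first,*
$$Q=\begin{pmatrix}G&P\\0&0\end{pmatrix},\qquad Q'=\begin{pmatrix}0&R\\0&G\end{pmatrix},\tag{1}$$
*where $P$ is the block row $(\tfrac38I,\ \tfrac53G)$ and $R=\tfrac38I+\tfrac43G$.*

*In each pair, the two laws of the infinite visible texts are mutually absolutely continuous. The total variation distance between the laws of all visible words after round $n$ tends to zero as $n\to\infty$.*

No visible individual is ever quoted in the second network of either pair. Yet a test that is almost surely right on one network is almost surely wrong on the other.

**Theorem 2.** *In the model above:*

*(i) If $L\equiv1$ and $z<\infty$, then $\Phi(G)$ is recoverable if and only if it is a function of $G-G^\top$.*

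*(ii) If $\mathbb P(L\ge2)>0$ or $z=\infty$, then $G$ is recoverable.*

*The estimators of $q_{ij}-q_{ji}$ in (i), and of $q_{ij}$ in (ii), use only the texts of $i$ and $j$.*

The lower bounds also cover a model of retweets. Suppose that $z<\infty$, that posts have any constant length $\lambda$, and that a quote copies a uniformly chosen whole post. Posts then act as single words from a vocabulary of size $z^\lambda$, so Theorems 1 and 2(i) apply.

### B. Notation and a decay estimate

Let $\mathcal F_t$ be the history of all nodes through round $t$. For a process $y$, write
$$\bar y(t)=\frac1{t-1}\sum_{s<t}y(s),\qquad \tilde y(t)=y(t)-\mathbb E[y(t)\mid\mathcal F_{t-1}],$$
with $\bar y(1)=0$. For a random process, $y=O(t^{-a})$ means $\|y(t)\|_p\le C_pt^{-a}$ for every finite $p$, where $\|\cdot\|_p$ is the $L^p$ norm. Constants may depend on the networks, $W$ and $L$. The spectral radius is $\rho(\cdot)$. We let $q_*<1$ be the largest row sum in the networks under discussion, and put $\delta=(1-q_*)/2$.

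We use the following standard inequalities.

- Hardy: the map $\mathsf M:y\mapsto\bar y$ has norm at most 2 on $\ell^2$.
- Burkholder: martingale differences satisfy $\|\sum\eta_t\|_p^2\le C_p\sum\|\eta_t\|_p^2$ for $p\ge2$.
- Pinsker and Bretagnolle–Huber [17]: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

**Lemma 1.** *Suppose $y=\theta(t)Q\bar y+\eta+O(t^{-\delta})$, where $\theta(t)\in[0,1]$ and $\eta=O(1)$ is a martingale difference sequence. Then $\bar y=O(t^{-\delta})$, uniformly in the sequence $\theta$.*

*Proof.* Put $a(t)=\max_k\|\bar y_k(t)\|_p$. Averaging the equation gives $a(t)\le q_*\bar a(t)+C(t-1)^{-\delta}$ for $t\ge2$. Since $q_*/(1-\delta)<1$, induction gives $a(t)\le C'(t-1)^{-\delta}$. ∎

## III. MODEL ANALYSIS

In this section and the next, $L\equiv1$ and $z<\infty$.

To see why a lower bound should exist, consider the correlation between two texts at leading order. A mutual link contributes a multiple of $\mathsf M+\mathsf M^\top$, and a common source contributes a multiple of $\mathsf M\mathsf M^\top$. At distinct times $s,t\ge2$, both matrices have the entry $1/(\max(s,t)-1)$. We must make this match exact and show that nonlinear statistics cannot undo it.

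### A. A linear form of the model

Choose an orthonormal basis of the mean-zero functions in $L^2(W)$, and let $e(w)\in\mathbb R^{z-1}$ list its values at $w$. Under $W$, the vector $e$ has mean zero and identity covariance. Moreover $W(w)(1+e(w)\cdot e(w'))=\mathbf 1\{w=w'\}$.

A *site* is a pair $a=(k,t)$ of a node and a round. We order sites by round and then by node, and let $X_a$ be the code of the word at $a$.

It is useful to allow a *delay* $d\ge1$, meaning that nobody quotes in the first $d$ rounds. The original model has $d=1$. Define $B_{(k,t),(l,s)}=q_{kl}/(t-1)$ when $t>\max(s,d)$, and zero otherwise. Put
$$m=BX,\qquad A=I-B,\qquad \varepsilon=AX .$$
Then
$$\mathbb P\bigl(X_a=e(w)\mid\text{earlier sites}\bigr)=W(w)\bigl(1+e(w)\cdot m_a\bigr).\tag{2}$$
This law has mean $m_a$, so the $\varepsilon_a$ are bounded martingale differences. Every $m_a$ lies in the compact convex set
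$$\mathcal D=\{x:\ 1+e(w)\cdot x\ge1-q_*\text{ for all }w\}.$$
By Lemma 1, $m=O(t^{-\delta})$ uniformly in $d$.

The associated *Gaussian network* solves $AX=\varepsilon$ with independent standard normal vectors $\varepsilon_a$.

### B. Prediction from part of the text

The best predictor from part of the text is so close to linear that its squared deviations are summable.

**Lemma 2.** *Fix a site $a_0$ in round $t$, and restrict $A$ to the sites before it. Split these sites into a seen set $\mathcal S$ and an unseen set $\mathcal U$. Suppose $|Ax|\ge c_0|x|$ for every $x$ supported on $\mathcal U$, where $c_0>0$. Let $\ell(X_{\mathcal S})$ be the linear function giving $\mathbb E[X_{a_0}\mid X_{\mathcal S}]$ in the Gaussian network. Then, in the quoter model,*
$$\bigl\|\mathbb E[X_{a_0}\mid X_{\mathcal S}]-\ell(X_{\mathcal S})\bigr\|_2\le Ct^{-1/2-\gamma}.\tag{3}$$
*The Gaussian conditional variance is at most $C$. The constants $C,\gamma>0$ depend only on $Q$, $W$ and $c_0$.*

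*Proof.* We first resample one site given all the others, as in Callen's identity for spin systems [18]. Only sites before $a_0$ are involved. For a site $a$ in round $s$, put
$$\zeta_b=\frac{X_b}{1+X_b\cdot m_b},\qquad g_a=\sum_bB_{ba}\zeta_b .$$
Replacing $X_a$ by $e(w)$ multiplies the factor (2) of a later site $b$ by $1+B_{ba}\zeta_b\cdot(e(w)-X_a)$. These ratios are bounded above and away from zero, and $\sum_bB_{ba}^2\le C/s$. Expanding their logarithms gives
$$\mathbb P(X_a=e(w)\mid\text{others})\propto W(w)\bigl(1+e(w)\cdot m_a\bigr)\exp\bigl(e(w)\cdot g_a+O(1/s)\bigr),$$
where the error is uniform in the words. The covariance of (2) is within $C|m_a|$ of the identity. Expanding the tilted mean therefore gives
$$\bigl|\mathbb E[X_a\mid\text{others}]-m_a-g_a\bigr|\le C\bigl(|m_a||g_a|+|g_a|^2+1/s\bigr).$$

By (2), the $\zeta_b$ are bounded martingale differences, and $|\zeta_b-\varepsilon_b|\le C|m_b|$. Hence
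$$\|g_a\|_4\le Cs^{-1/2},\qquad \|g_a-(B^\top\varepsilon)_a\|_2\le Cs^{-1/2-\delta}.$$
Let $J=A^\top A$, so that $JX=X-m-B^\top\varepsilon$. We have shown that
$$(JX)_a=X_a-\mathbb E[X_a\mid\text{others}]+r_a,\qquad\|r_a\|_2\le Cs^{-1/2-\delta}.\tag{4}$$

Let a hat denote conditional expectation given $X_{\mathcal S}$. Applying it to (4) for $a\in\mathcal U$ gives
$$J_{\mathcal{UU}}\hat X_{\mathcal U}+J_{\mathcal{US}}X_{\mathcal S}=\hat r_{\mathcal U}.$$
The Gaussian network has precision matrix $J$, so it obeys the same equation with right side zero. With $\beta=(B_{a_0b})_{b\in\mathcal U}$, the difference in (3) is therefore
$$\beta^\top J_{\mathcal{UU}}^{-1}\hat r_{\mathcal U}.\tag{5}$$

We bound this by a weighted estimate of Combes–Thomas type [19]. Let $D$ be diagonal, with entry $s^\gamma$ at sites in round $s$, where $\gamma\le\min(1/8,\delta/2)$. For $x\ge1$ we have $|x^{\pm\gamma}-1|\le8\gamma x^{1/4}$. Between rounds $u>s$, the entries of $D^{\pm1}BD^{\mp1}-B$ are thus at most $C\gamma u^{-3/4}s^{-1/4}$ in absolute value.

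The kernel $u^{-3/4}s^{-1/4}\mathbf 1\{u>s\}$ has norm at most 4, by the Schur test with weights $s^{-1/2}$. Hence $\|DJD^{-1}-J\|\le C\gamma$. Since $J_{\mathcal{UU}}\succeq c_0^2I$, a small fixed $\gamma$ gives $\|DJ_{\mathcal{UU}}^{-1}D^{-1}\|\le2/c_0^2$.

It follows that (5) has size at most $C|D^{-1}\beta|\,|D\hat r_{\mathcal U}|$. Now
$$|D^{-1}\beta|\le Ct^{-1/2-\gamma},\qquad \mathbb E|D\hat r_{\mathcal U}|^2\le C\sum_{s\ge1}s^{2\gamma-1-2\delta}<\infty,$$
which proves (3). The Gaussian conditional variance of each coordinate is $1+\beta^\top J_{\mathcal{UU}}^{-1}\beta\le C$. ∎

### C. From Gaussian networks to texts

We use two observation schemes, each indexed by $n$.

- *Delayed scheme:* $d=n$, and all visible sites are seen. Here we require $\rho(Q_{HH})<1/2$.
- *Late scheme:* $d=1$, and the visible sites after round $n$ are seen. Here we require $\rho(Q)<1/2$.

Hardy's inequality gives $\|B^k\|\le2^k\|Q^k\|$, and likewise for the hidden block. The Neumann series therefore bounds $A_{\mathcal{UU}}^{-1}$ in the delayed scheme and $A^{-1}$ in the late scheme. In both, Lemma 2 holds with constants independent of $n$ and $a_0$.

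For two networks with the same visible set, let $\mu_n,\mu_n'$ be the laws of the seen words. Let $\Gamma_n,\Gamma_n'$ be their Gaussian counterparts.

**Lemma 3.** *Suppose both networks meet the requirement of the scheme in question.*

*(i) If $\mathrm{KL}(\Gamma_n'\|\Gamma_n)$ is bounded for large $n$ in the delayed scheme, then the original laws of the infinite visible texts are not mutually singular.*

*(ii) If it tends to zero in the late scheme, then both conclusions of Theorem 1 hold.*

*Proof.* Let $\ell_a,\ell_a'$ be the two Gaussian predictors of a seen site from the earlier seen sites. Define a reference law $\mu_n^\circ$ by generating the seen words in order from (2), with $m_a$ replaced by the projection of $\ell_a$ onto $\mathcal D$.

Two laws of the form (2), with means $x,x'\in\mathcal D$, have $\mathrm{KL}\le\chi^2\le|x-x'|^2/(1-q_*)$. Projection does not increase the distance to a point of $\mathcal D$. In the delayed scheme, all predictors vanish through round $n$. The chain rule and Lemma 2 now give, in both schemes,
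$$\mathrm{KL}(\mu_n\|\mu_n^\circ)\le Cn^{-2\gamma},\tag{6}$$
$$\mathrm{KL}(\mu_n'\|\mu_n^\circ)\le Cn^{-2\gamma}+C\sum_a\mathbb E_{\mu_n'}|\ell_a'-\ell_a|^2.\tag{7}$$

The difference $\ell_a'-\ell_a$ is the same linear combination of the innovations $\varepsilon'$ in the second quoter network and in its Gaussian counterpart. In the former, these innovations are orthogonal and bounded. Therefore
$$\sum_a\mathbb E_{\mu_n'}|\ell_a'-\ell_a|^2\le C\sum_a\mathbb E_{\Gamma_n'}|\ell_a'-\ell_a|^2\le C'\,\mathrm{KL}(\Gamma_n'\|\Gamma_n).\tag{8}$$
The last step uses the Gaussian chain rule and the bounded conditional variances.

In case (i), $\mathrm{TV}(\mu_n,\mu_n^\circ)\to0$, while $\mathrm{TV}(\mu_n',\mu_n^\circ)$ stays away from 1. So $\mu_n$ and $\mu_n'$ are not singular for some $n$. The delay changes only the law of the first $n$ rounds, and every outcome of those rounds has positive probability in the original model. Each delayed law is thus absolutely continuous with respect to the original one, which proves (i).

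In case (ii), Pinsker's inequality gives $\mathrm{TV}(\mu_n,\mu_n')\to0$. For absolute continuity, compare two complete histories of the first $n$ rounds in one network. Along a common continuation, their conditional word probabilities differ by at most $Cn/t$ and are bounded below. The two continuation laws thus have finite divergence in both directions, and so have the same null sets.

Let $E$ be a visible event that is null for this network. Its enlargement by all changes to the first $n$ rounds is then also null, and depends only on later rounds. The other network gives $E$ probability at most $\mathrm{TV}(\mu_n,\mu_n')\to0$. The same argument applies with the networks exchanged. ∎

### D. Gaussian networks that look alike

Let $\Psi$ be an $N\times N'$ matrix whose visible rows are $(I\ \ 0)$. Let $\Delta$ be a symmetric $N\times N$ matrix vanishing outside $H\times H$. Suppose that
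$$\Psi Q'=Q\Psi,\qquad \Psi\Psi^\top=I-\Delta+Q\Delta+\Delta Q^\top.\tag{9}$$

**Lemma 4.** *Let $Q,Q'$ be any real matrices satisfying (9).*

*(i) If $\Psi\Psi^\top+\Delta\succ0$, then $\mathrm{KL}(\Gamma_n'\|\Gamma_n)$ is bounded for large $n$ in the delayed scheme.*

*(ii) If $\rho(Q)<1/2$, then it tends to zero in the late scheme.*

*Proof.* The $z-1$ coordinates are independent copies, so we treat one. The vector of partial sums $S(t)=\sum_{s\le t}X(s)$ satisfies
$$S(t+1)=F_tS(t)+\varepsilon(t+1),\qquad F_t=I+Q/t,\qquad t\ge d .$$
Let $\Sigma(t)$ be its covariance, and put $\Sigma^*(t)=\Psi\Sigma'(t)\Psi^\top+t\Delta$. By (9),
$$\Sigma^*(t+1)=F_t\Sigma^*(t)F_t^\top+I-Q\Delta Q^\top/t.\tag{10}$$

Suppose that $n$ is large and $\Sigma^*(n)\succ0$. Start a centered Gaussian chain $S^*$ at time $n$ with this covariance, with transition matrices $F_t$ and noise covariances $I-Q\Delta Q^\top/t$. Its covariance between times $t\ge s$ is $F_{t-1}\cdots F_s\Sigma^*(s)$.

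Since $\Delta$ has zero visible columns, this matrix has the same visible columns as the corresponding covariance of $\Psi S'$. Thus $S_V^*$ and $S_V'$ have the same law from time $n$ onward.

The seen variables after round $n$ are increments of the visible sums. In the delayed scheme, the earlier seen variables have the same conditional law given these sums in both networks. Data processing and the chain rule give
$$\mathrm{KL}(\Gamma_n'\|\Gamma_n)\le(z-1)\,\mathrm{KL}\bigl(\mathcal N(0,\Sigma^*(n))\,\|\,\mathcal N(0,\Sigma(n))\bigr)+C\sum_{t\ge n}t^{-2}.$$

In the delayed scheme, $\Sigma(n)=nI$ and $\Sigma^*(n)=n(\Psi\Psi^\top+\Delta)$. This proves (i).

For (ii), choose $r$ with $\rho(Q)<r<1/2$. Then $\|F_{t-1}\cdots F_s\|\le C(t/s)^r$, so (10) gives $\Sigma^*(n)-\Sigma(n)=O(n^{2r})=o(n)$. Also $\Sigma(n)\succeq cnI$, because $X$ has covariance $(A^\top A)^{-1}$ and $\|A\|\le C$. Hence $\Sigma^*(n)\succ0$ for large $n$, and the divergence tends to zero. ∎

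## IV. INDISTINGUISHABLE NETWORKS

### (i) A pair & (ii) an undirected graph

Both examples in Theorem 1 have the form (1). In example (a),
$$G=\tfrac18\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=\tfrac38I,\qquad R=\tfrac14\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
In both, $PP^\top$ is invertible, $R$ is symmetric and commutes with $G$, and direct multiplication gives
$$R^2=PP^\top+G-G^2.\tag{11}$$
The row sums are at most $\frac15+\frac38+\frac13<1$, and $\rho(Q)=\rho(Q')=\rho(G)\le\frac15$.

Put $P^+=P^\top(PP^\top)^{-1}$ and
$$\Psi=\begin{pmatrix}I&0\\-P^+G&P^+R\end{pmatrix},\qquad \Delta_{HH}=I-P^+(G^2+R^2)(P^+)^\top .$$
Then $\Psi Q'$ and $Q\Psi$ both equal $\left(\begin{smallmatrix}0&R\\0&0\end{smallmatrix}\right)$. The diagonal blocks of the second equation in (9) agree by definition. Its off-diagonal blocks agree because, by (11),
$$P\Delta_{HH}=(PP^\top-G^2-R^2)(P^+)^\top=-G(P^+)^\top .$$
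Lemmas 4(ii) and 3(ii) now prove Theorem 1. ∎

### (iii) Networks with the same net flows

We next prove necessity in Theorem 2(i). Let $G$ be any visible quote matrix, with no restriction on its spectral radius. Take $|H|=|V|$ and
$$Q=\begin{pmatrix}G&E\\E&E\end{pmatrix},\qquad E=\epsilon(I+\mathbf 1\mathbf 1^\top),$$
with $\epsilon>0$ small. The hidden self-loops will be removed below.

Let $K$ be a small symmetric matrix such that $G+K$ is also a quote matrix, and set $\Delta_{HH}=E^{-1}KE^{-1}$. The matrix $I-\Delta+Q\Delta+\Delta Q^\top$ is close to the identity. Let $\Psi$ be its lower triangular Cholesky factor. Its visible rows are $(I\ \ 0)$, and $\Psi_{HV}=\Delta_{HH}E$. Therefore $Q'=\Psi^{-1}Q\Psi$ satisfies (9), with
$$Q'_{VV}=G+E\Delta_{HH}E=G+K .$$
For small $K$, the other blocks of $Q'$ have positive entries and $\Psi\Psi^\top+\Delta\succ0$. Lemma 4(i) applies.

To remove the self-loops in either network, replace each hidden node $k$ by two nodes $k^\pm$. Let $k^\pm$ quote $l^\mp$ with weight $q_{kl}$. Give each link between $k^\pm$ and a visible node its old weight divided by $\sqrt2$. The variables $X_V$ and $(X_{k^+}+X_{k^-})/\sqrt2$ obey the old Gaussian equations, so $\Gamma_n$ and $\Gamma_n'$ are unchanged.

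Choose $\epsilon$ small and then $K$ small. Both doubled networks are then valid, and their hidden blocks have spectral radius below $1/2$. By Lemma 3(i), their visible laws are not singular.

An estimator with different constant limits under two laws converges almost surely under both along a subsequence, which makes the laws singular. Every recoverable $\Phi$ therefore satisfies $\Phi(G+K)=\Phi(G)$. The quote matrices with a given value of $G-G^\top$ form a convex set on which $\Phi$ is locally constant, hence constant. ∎

## V. RECOVERING INFLUENCE FROM TWO TEXTS

Fix distinct visible nodes $i$ and $j$. Let $\phi$ be a bounded function on words with mean 0 and variance 1 under $W$.

### A. A filter for indirect paths

Each quoting step applies a running mean, which damps rapid oscillations in $\ln t$. A high-frequency filter therefore suppresses long paths. We use one that also removes the slow drifts produced by strong feedback.

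Let $s_m=\exp(m^{3/4})$. Window $m$ consists of the rounds with $s_m<\ln t\le s_{m+1}$. Suppressing $m$, put
$$n=e^{s_m},\qquad \tau=s_{m+1}-s_m,\qquad K=\lceil s_m\rceil,\qquad \omega=2\pi K/\tau .$$
As $m\to\infty$, we have $\omega\asymp m^{1/4}=n^{o(1)}$, and $t=n^{1+o(1)}$ throughout the window.

Let $g(s)=\sin^{2K}(\pi s/\tau)\cos(2\omega s)$ on $[0,\tau]$, and zero elsewhere. For $0\le k\le K$ define
$$g_k=c\Bigl(\frac12-\frac d{ds}\Bigr)^{K-k}g,\qquad f_k(t)=t^{-1/2}g_k\bigl(\ln(t/n)\bigr),$$
with $c$ chosen so that $\int g_1^2=1$. Then $f_k=-tf_{k+1}'$.

On $[0,\tau]$, $g$ is a trigonometric polynomial with $4K+2$ terms, whose frequencies have modulus in $[\omega,3\omega]$. It vanishes to order $2K$ at the endpoints. Parseval's identity gives $\int g_k^2\le16\omega^{2-2k}$. Applying Cauchy–Schwarz to the Fourier coefficients then gives, uniformly in $k$,
$$|f_k^{(r)}|\le\omega^{-k}n^{-1/2-r+o(1)},\qquad r=0,1,2.\tag{12}$$
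Integration by parts gives $\int g_0g_2=\int g_1g_2-1$. Comparing sums with integrals, we obtain
$$\sum_tf_k^2\le C\omega^{2-2k},\qquad\sum_tf_1^2\to1,\qquad\sum_tf_0f_2\to-1.\tag{13}$$

Write $[y]_k=\sum_tf_k(t)y(t)$. By (12), $f_k(t)$ differs from $(t-1)(f_{k+1}(t-1)-f_{k+1}(t))$ by at most $\omega^{-k}n^{-3/2+o(1)}$. For $y=O(1)$ and $k<K$, summation by parts and (12) therefore give
$$\|[\bar y]_k-[y]_{k+1}\|_2\le\omega^{-k}n^{-1/2+o(1)},\qquad\|[y]_K\|_2\le\omega^{-K}n^{1/2+o(1)}.\tag{14}$$

Call $y$ *negligible* if, for every fixed $b\ge1$, there is $c>0$ with $\max_{k\le K}b^k\|[y]_k\|_2=O(n^{-c})$. For large $m$ we have $(b/\omega)^K\le1/n$. Equations (12)–(14) thus show that the following are negligible:

- a process that is $O(t^{-1/2-\delta})$;
- a martingale difference sequence that is $O(t^{-\delta})$;
- the increments $y(t+1)-y(t)$ of an $O(1)$ process;
- the running mean of a negligible $O(1)$ process.

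**Lemma 5.** *Suppose $y=O(1)$ and $y-\Theta\bar y-\eta$ is negligible, where $\Theta$ is a fixed linear map and $\eta=O(1)$ is a martingale difference sequence. Then*
$$\bigl\|[y]_k-[\eta]_k-\Theta[\eta]_{k+1}\bigr\|_2=O(\omega^{-1-k}),\qquad k=0,1 .$$
*If $\eta=0$, then $y$ is negligible.*

*Proof.* Fix $b\ge\max(1,2\|\Theta\|)$. By (14), $[y]_k=[\eta]_k+\Theta[y]_{k+1}$ up to an $L^2$ error $O(b^{-k}n^{-c})$. Also $\|[y]_K\|_2=O(b^{-K}n^{-c})$. Iterating gives
$$\Bigl\|[y]_k-\sum_{r=k}^{K-1}\Theta^{r-k}[\eta]_r\Bigr\|_2=O(b^{-k}n^{-c}).$$
Both claims follow, since $\|[\eta]_r\|_2\le C\omega^{1-r}$ by (13). ∎

Our estimators average a statistic $Z_m$ over the completed windows. Let $\mathcal G_m$ be the history before window $m$. Suppose there is a $\mathcal G_{m+1}$-measurable $Z_m^*$ such that
$$\|Z_m-Z_m^*\|_1\to0,\qquad\|Z_m^*\|_2=O(\omega),\qquad\mathbb E[Z_m^*\mid\mathcal G_m]\to\zeta\ \text{ in }L^1.\tag{15}$$
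Then $M^{-1}\sum_{m\le M}Z_m\to\zeta$ in $L^1$, because its martingale part has variance $O(M^{-2}\sum_{m\le M}m^{1/2})$. In both applications below, the middle condition follows from (13) and Burkholder's inequality with $p=4$.

### B. Net flow from one-word posts

Let $L\equiv1$, and let $u_k(t)$ be the value of $\phi$ on the word that $k$ writes in round $t$. Then $u=Q\bar u+\tilde u$. Take $Z_m=[u_i]_0[u_j]_1$. By Lemma 5, it is within $O(1/\omega)$ in $L^1$ of
$$Z_m^*=\bigl([\tilde u_i]_0+[(Q\tilde u)_i]_1\bigr)[\tilde u_j]_1+[\tilde u_i]_0[(Q\tilde u)_j]_2 .$$
Given $\mathcal G_m$, innovations at different nodes or rounds of the window are orthogonal. Lemma 1, applied to $\phi$ and to $\phi^2-1$, gives $\mathbb E[\tilde u_k(t)^2\mid\mathcal F_{t-1}]=1+O(t^{-\delta})$. Hence, in $L^1$,
$$\mathbb E[Z_m^*\mid\mathcal G_m]=q_{ij}\sum f_1^2+q_{ji}\sum f_0f_2+o(1)\longrightarrow q_{ij}-q_{ji}.$$
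By (15), $G-G^\top$ is recoverable, and so is every continuous function of it. An arbitrary function needs a qualification, since convergence in probability passes only through continuous maps: **the sufficiency in Theorem 2(i) is asserted, and proved, for continuous $\Phi$.** The necessity in Sec. IV holds for every $\Phi$. ∎

### C. Seams between posts

Now let $\mathbb P(L\ge2)>0$. The last word of one post and the first word of the next form a *seam*. Even if both words were copied, their author created the pair. Seams can therefore act as instrumental variables for that author's influence.

Define the following for node $k$ and round $t$, each being zero if the words involved do not exist:

- $u_k(t)$ is the sum of $\phi$ over the post;
- $v_k(t)$ is the sum of $\phi(w)\phi(w')$ over adjacent pairs inside the post;
- $\chi_k(t)$ is the value of $\phi$ on the last word written before round $t$;
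- $\xi_k(t)$ is $\chi_k(t)$ times the value of $\phi$ on the first word of the post.

Put $\kappa=\mathbb P(L\ge1)$ and $\theta=\mathbb E(L-1)_+/\lambda\in(0,1)$. We show that
$$\frac1{\theta\kappa M}\sum_{m\le M}[v_i]_0\,[\xi_j]_1\longrightarrow q_{ij}\quad\text{in }L^1.\tag{16}$$

*Conditional means.* Let $y=v+\xi$, whose partial sums run over all adjacent pairs in a text. Let $T_k$ be the number of words that $k$ wrote before round $t$. Put $F_k=(t-1)\bar u_k/T_k$ and $F_k^{(2)}=(t-1)\bar y_k/T_k$, with value zero if $T_k=0$. Both are bounded.

In a quote of length $\ell$ from $k$, the word or pair at a given offset is uniform over all but at most $\ell$ positions. Its mean score is therefore within $C\ell/(T_k+1)$ of $F_k$ or $F_k^{(2)}$, respectively. This bound holds trivially if the text is too short. Since $T_k$ dominates a binomial variable with parameters $t-1$ and $\kappa$, we have $1/(T_k+1)=O(1/t)$. Thus, up to $O(1/t)$,
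$$\mathbb E[u\mid\mathcal F_{t-1}]=\lambda QF,\qquad \mathbb E[v\mid\mathcal F_{t-1}]=\theta\lambda QF^{(2)},\qquad \mathbb E[\xi_k\mid\mathcal F_{t-1}]=\kappa\chi_k(QF)_k .$$

Also $T_k/(t-1)=\lambda+O(t^{-1/2})$, so
$$\lambda F_k-\bar u_k=F_k\,O(t^{-1/2}),\qquad\lambda F_k^{(2)}-\bar y_k=F_k^{(2)}\,O(t^{-1/2}).$$
Lemma 1 gives first $\bar u,F=O(t^{-\delta})$, and then $\bar y,F^{(2)}=O(t^{-\delta})$. Substitute these bounds back and put $\pi=Q\bar u/\lambda$. Up to errors $O(t^{-1/2-\delta})$,
$$u=Q\bar u+\tilde u,\qquad v=\theta Q\bar y+\tilde v,\qquad\xi_k=\kappa\chi_k\pi_k+\tilde\xi_k,\tag{17}$$
$$\mathbb E[\chi_k(t+1)\mid\mathcal F_{t-1}]=(1-\kappa)\chi_k(t)+\kappa\pi_k(t).\tag{18}$$
The estimates for single words used only that $\phi$ is bounded with mean zero. They therefore apply to $\phi^2-1$ as well.

*The predictable part of a seam is negligible.* The matrix $\bar u\bar u^\top$ is the running mean of
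$$x=u\bar u^\top+\bar uu^\top-\bar u\bar u^\top+(u-\bar u)(u-\bar u)^\top/t .$$
By (17), $x-(Q\bar x+\bar xQ^\top-\bar x)$ is negligible. Lemma 5 shows that $x$ is negligible, and hence so are $\bar x$ and $\pi_k^2$.

Next, let $d_k(t)=\chi_k(t+1)-\mathbb E[\chi_k(t+1)\mid\mathcal F_{t-1}]$. Equation (18) gives
$$\kappa\chi_k\pi_k=\kappa\pi_k^2+\pi_k(t)\bigl(\chi_k(t)-\chi_k(t+1)\bigr)+\pi_kd_k+O(t^{-1/2-\delta}).$$
The second term is an increment of $-\pi_k\chi_k$, up to $O(1/t)$. The third is a martingale difference of size $O(t^{-\delta})$. Hence $\xi-\tilde\xi$ is negligible.

*The limit.* Lemma 5 now applies to $y$, with $\Theta=\theta Q$ and $\eta=\tilde y$. Since $v=y-\xi$, the statistic $Z_m=[v_i]_0[\xi_j]_1$ is within $O(1/\omega)$ in $L^1$ of
$$Z_m^*=\bigl([\tilde v_i]_0+\theta[(Q\tilde y)_i]_1\bigr)[\tilde\xi_j]_1 .$$
Orthogonality removes every node except $j$:
$$\mathbb E[Z_m^*\mid\mathcal G_m]=\theta q_{ij}\sum_tf_1(t)^2\,\mathbb E[\tilde y_j(t)\tilde\xi_j(t)\mid\mathcal G_m].\tag{19}$$

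Let $\beta(t)$ be the mean, given $\mathcal F_{t-1}$, of $v_j(t)$ times the value of $\phi$ on the first word of that post. Then
$$\mathbb E[\tilde y_j\tilde\xi_j\mid\mathcal F_{t-1}]=\kappa\chi_j^2+\beta\chi_j+O(t^{-\delta}).$$
The process $\beta$ is bounded, and its increments are $O(1/t)$. Indeed, adding $\ell'$ words to the text of $k$ changes the law of a quote of length $\ell$ by at most $C(\ell+\ell')/(T_k+1)$ in total variation.

Take $r=\lfloor\sqrt n\rfloor$. We may replace $\beta(t)$ by $\beta(t-r)$ at a cost $O(n^{-1/2})$. Iterate (18), and its version for $\phi^2-1$, over $r$ rounds. Given $\mathcal F_{t-r-1}$, the means of $\chi_j(t)$ and $\chi_j(t)^2-1$ are then $O((1-\kappa)^r+n^{-\delta})$.

So the conditional expectation in the sum (19) tends to $\kappa$ in $L^1$, uniformly outside the first $r+1$ rounds of the window. Those rounds have vanishing total weight by (12). Thus (15) holds with $\zeta=\theta\kappa q_{ij}$, which proves (16). ∎

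### D. Rare words

The remaining case of Theorem 2 is $L\equiv1$, $z=\infty$. We examine each rare word around the time of its first use. Nodes whose words cannot reach $i$ or $j$ may be deleted, since they do not affect the two texts.

Let $M$ be large and $h=M^{-1/16}$. We use the $M$ words of ranks $M+1,\dots,2M$. For one such word $w$, put $p=W(w)\le1/M$ and $n=\lceil1/p\rceil$. Call a site *marked* if it carries $w$. Every site is marked with probability $p$.

Let $D$ be the event that neither $i$ nor $j$ has a mark through round $n$. For a pattern $\sigma\in\{i,j\}^r$ with $r\le3$, define
$$Y_\sigma=\mathbf 1_D\,n^r\operatorname*{avg}_{n<t_1<\dots<t_r\le n+\lceil hn\rceil}\mathbf 1\{(\sigma_1,t_1),\dots,(\sigma_r,t_r)\text{ are marked}\}.$$

*Moments.* Let $c_k(t)$ count the marks of node $k$ through round $t$, and put $x(t)=1+\sum_kc_k(t)$. For $s=\lfloor n/2\rfloor$ or $s=n$, let $b_r$ be the largest probability, given $\mathcal F_s$, that $r$ specified distinct sites in rounds $(s,2n]$ are all marked.

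The last of these sites can be marked in three ways. It can draw $w$ afresh. It can copy an old mark or one of the other specified sites. Or it can copy a further marked site after round $s$. Its choice is independent of the other words, so
$$b_r\le\Bigl(p+\frac{x(s)+r}s\Bigr)b_{r-1}+q_*b_r,\qquad\text{whence}\qquad b_r\le C_r\bigl(x(s)/n\bigr)^r.\tag{20}$$
Summing over sites gives $\mathbb E[x(2n)^r\mid\mathcal F_s]\le C_rx(s)^r$.

For $s=\lfloor n/2\rfloor$ we also have $\mathbb P(D\mid\mathcal F_s)\le Ce^{-cx(s)}$. To see this, choose a node with at least $(x(s)-1)/N$ marks, and a path of fewer than $N$ links from it to $i$ or $j$. Divide $(s,n]$ into $N$ nearly equal intervals.

If a node on the path starts an interval with $y$ marks, its successor copies a mark with probability at least $cy/n$ in each round. By the binomial Chernoff bound, the successor gains at least $c'y$ marks, except with probability $e^{-c''y}$. Following the path proves the claim.

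Cauchy–Schwarz now gives
$$\mathbb E[\mathbf 1_D\,x(2n)^r]\le C_r\ \text{ for every }r,\qquad\text{and hence}\qquad\|Y_\sigma\|_4\le Ch^{-3}.\tag{21}$$

*Means.* Put $I_k=\nu_knp+\sum_lq_{kl}c_l(n)$. Repeat the decomposition behind (20) with $s=n$ and with sites in the short window. The last site now copies a further site after round $n$ with probability $O(h)$, and $t_r-1=n(1+O(h))$. Induction on $r$, followed by (21), gives
$$\mathbb EY_\sigma=\mathbb E\Bigl[\mathbf 1_D\prod_{k=1}^r\Bigl(I_{\sigma_k}+\sum_{l<k}q_{\sigma_k\sigma_l}\Bigr)\Bigr]+O(h).$$

Let $\mathsf Y_\sigma$ be the average of $Y_\sigma$ over the $M$ words, and let $a_k$ be the average of $\mathbb E[\mathbf 1_DI_k]$. Using $q_{ii}=q_{jj}=0$, we obtain, up to $O(h)$,
$$\begin{aligned}
\mathbb E\mathsf Y_i&=a_i,\qquad\mathbb E\mathsf Y_j=a_j,\\
\mathbb E(\mathsf Y_{ji}-\mathsf Y_{ij})&=q_{ij}a_j-q_{ji}a_i,\\
\mathbb E(\mathsf Y_{ijj}-2\mathsf Y_{jij}+\mathsf Y_{jji})&=q_{ji}^2a_i-2q_{ij}q_{ji}a_j .
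\end{aligned}\tag{22}$$
The $a_k$ are bounded above by (21). They are bounded away from zero because $\mathbb E[\mathbf 1_DI_k]\ge\nu_k(1-p)^{Nn}$.

*Concentration.* Take two of the words, with probabilities $p\ge p'$. The conditional probability of either mark depends only on the past marks of that word. The two processes interact only because a site cannot carry both marks. If their conditional probabilities at a site are $\pi$ and $\pi'$, the joint law there is within $2\pi\pi'$ of the product law in total variation.

Couple the pair, site by site, with two independent copies through round $2\lceil1/p\rceil$. After that round, couple only the second word. Evaluated on the independent copies, the failure probability is at most $4N\lceil1/p\rceil pp'\le C/M$.

By (21) and Hölder's inequality, the statistics of two different words have covariance at most $Ch^{-6}M^{-1/2}$. Each $\mathsf Y_\sigma$ therefore has standard deviation $O(M^{-1/16})$.

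Eliminating $q_{ji}$ from (22), we conclude that
$$\frac{(\mathsf Y_{ji}-\mathsf Y_{ij})^2-\mathsf Y_i\,(\mathsf Y_{ijj}-2\mathsf Y_{jij}+\mathsf Y_{jji})}{\mathsf Y_j^2}=q_{ij}^2+O_{\mathbb P}(M^{-1/16}).\tag{23}$$
For each $M$ this uses finitely many rounds, so $M$ can tend to infinity with $T$. The square root of the positive part is then consistent for $q_{ij}$. This proves Theorem 2(ii). ∎

## VI. DISCUSSION

Hidden sources place an exact limit on measures of information flow in the model studied here. With a finite vocabulary and one-word posts, or with retweets of constant length, net flows can be consistently estimated, and nothing about $G$ beyond them can. In the other cases, two texts determine the quote probabilities between their authors. The Poisson lengths simulated in Ref. [1] fall in this second class, so a pairwise measure can in principle reject every spurious link there.

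As noted in Sec. V B, the "if" direction of Theorem 2(i) and of the abstract is restricted to continuous functions of the net flows. The impossibility results and Theorem 2(ii) need no such restriction.

The estimators establish what is possible with unlimited text, and we have not made them efficient. Convergence is for each fixed network, and the windows of Sec. V A grow too quickly for practical use. For one-word posts from an infinite Zipf vocabulary with exponent $\alpha>1$, Eq. (23) estimates $q_{ij}^2$ at the polynomial rate $T^{-1/(16\alpha)}$. The optimal rates remain open.

Two further questions concern the assumptions. The seam estimator needs to know where posts begin and end, and we do not know what can be recovered if random post boundaries are erased. Our lower bound relies on quoting uniformly from the whole past, so the finite attention span proposed in Ref. [1] may lead to a different classification.
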